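\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[definition]{Example}
\numberwithin{equation}{section}

\newcommand{\cl}{\operatorname{cl}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\trans}[1]{#1^{\mathsf{T}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Convex Projection and Multi-Objective Optimization via Weighted Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we give a simpler proof of the equivalence, due to Kov\'a\v{c}ov\'a and Rudloff, between a convex projection and its associated multi-objective problem. The two problems have the same exact solutions, and approximate solutions pass from either one to the other once the tolerance is multiplied by a sharp constant. Our proof compares the optimal values of weighted sums. In these terms the recession cones drop out of both solution concepts, and the two multipliers come from the triangle inequality and H\"older's inequality. All $p$-norms are covered, in the bounded and in the self-bounded case, and the feasible set need not be closed. The argument also applies when the error is measured by the Hausdorff distance, where it improves one of the two multipliers.
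\end{abstract}

\section{Introduction}
Projections of convex sets have to be computed in set-valued dynamic programming and in the study of reachable sets, see~\cite{KR22, SZC18}. One way to compute them is to call a solver for multi-objective optimization. One then needs to know what the tolerance of the solver means for the projection.

Given a convex set $S \subseteq \R^n \times \R^m$, the \textit{convex projection} is the problem
\begin{align}
\label{CP}\tag{CP}
\text{compute } Y = \{ y \in \R^m \mid \exists x \in \R^n : (x,y) \in S \},
\end{align}
and its associated multi-objective problem is
\begin{align}
\label{MO}\tag{MO}
\min \; Qy := \begin{pmatrix} y \\ -(y_1 + \dots + y_m) \end{pmatrix}
\text{ w.r.t. } \leq_{\R^{m+1}_+} \text{ subject to } (x,y) \in S.
\end{align}
L\"ohne and Wei{\ss}ing~\cite{LW16} proved the two problems equivalent for polyhedral $S$, and Shao, Zhao and Cong~\cite{SZC18} used the construction to approximate convex bodies. The general result is due to Kov\'a\v{c}ov\'a and Rudloff~\cite{KR22}. They showed that the boundedness properties of the problems correspond, that the exact solutions coincide, and that approximate solutions carry over in both directions with explicit sharp multipliers. Independently, L\"ohne, Zhao and Shao~\cite{LZS21} found the sharp bound in the direction from~\eqref{MO} to~\eqref{CP} for convex bodies and the Euclidean norm.

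The proof in~\cite{KR22} first expresses the recession cone of the upper image of~\eqref{MO} through that of $\cl Y$, by means of a theorem on sums of unbounded closed convex sets~\cite[Corollary~9.1.2]{R70}. It then intersects shifted cones with the hyperplane $Q[\R^m]$ and maximizes the norm over the resulting simplex. Exact solutions require a separate perturbation argument. The proof in~\cite{LZS21} works with the same simplex, up to sign and scale.

We replace these steps by one observation. The weighted sum of the objectives of~\eqref{MO} with weight $w \geq 0$ is the linear function of $y$ with coefficient vector
\begin{align}
\label{eq_QT}
\trans{Q} w = (w_1 - w_{m+1}, \dots, w_m - w_{m+1}),
\end{align}
and every vector in $\R^m$ has this form. So both problems ask for the infima of the same linear functions over $Y$. An approximate solution of either one has to come close to those infima that are finite. The only difference is that~\eqref{CP} scales the permitted gap by the size of $\trans{Q}w$ and~\eqref{MO} by the size of $w$. Thus it suffices to compare the sizes of two vectors. We never have to relate the two recession cones, or to show that a sum of two unbounded sets is closed. The only result of convex analysis we quote is the separation theorem.

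The tools themselves are known. Lemma~\ref{lemma_inclusion} is a form of the classical polarity between the recession cone and the barrier cone~\cite[Corollary~14.2.1]{R70}, and we include its proof. That polarity is applied to upper images in~\cite{U18, KU23}, and support functions are used in~\cite{DL24} to study approximation by the sum of a compact set and a cone. Measuring errors through weighted sums underlies the dual algorithms of~\cite{LRU14, ATU21}. The definitions and theorems of Section~\ref{sec_CP} are those of~\cite{KR22}; our contribution is the route to them.

Section~\ref{sec_prelim} fixes the notation and proves Lemma~\ref{lemma_inclusion}. Section~\ref{sec_CP} proves the equivalence and the sharpness of the multipliers. Section~\ref{sec_DLSW} treats the solution concept of~\cite{DLSW21}. We do not revisit two further topics of~\cite{KR22}, the existence of approximate solutions and the projection attached to a general vector optimization problem.

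\section{Preliminaries}
\label{sec_prelim}
\subsection{Notation}
Fix $p, q \in [1,\infty]$ with $\frac1p + \frac1q = 1$, where $\frac1\infty = 0$. We write $\|\cdot\|$ for the $p$-norm, $B_\epsilon$ for its closed ball of radius $\epsilon$ around the origin, and $\|\cdot\|_*$ for the dual norm, which is the $q$-norm. The vector of ones in $\R^k$ is $\one_k$, and inequalities between vectors are componentwise. The recession cone and the dual cone of a nonempty set $A \subseteq \R^k$ are
\begin{align*}
A_\infty &= \{ d \mid a + \lambda d \in A \text{ for all } a \in A, \lambda \geq 0 \}, \\
A^+ &= \{ u \mid \trans{u} a \geq 0 \text{ for all } a \in A \}.
\end{align*}
Its lower support function is
\begin{align*}
h_A(u) = \inf_{a \in A} \trans{u} a ,
\end{align*}
and $\dom h_A = \{ u \mid h_A(u) > -\infty \}$ is a convex cone. Directly from the definition, $h_{\cl A} = h_A$, $h_{A + A'} = h_A + h_{A'}$ and $h_{B_\epsilon} = -\epsilon \|\cdot\|_*$. If $A$ is compact, $h_A$ is finite and continuous. If $A$ is a cone, $h_A$ equals $0$ on $A^+$ and $-\infty$ elsewhere.

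We use the separation theorem in the following form~\cite[Theorem~13.1]{R70}: every nonempty closed convex set $F \subseteq \R^k$ satisfies
\begin{align}
\label{eq_sep}
F = \{ z \mid \trans{u} z \geq h_F(u) \text{ for all } u \in \dom h_F \}.
\end{align}
For the closure of a convex cone $D$ this reads $\cl D = D^{++}$.

\subsection{Inclusions up to the Recession Cone}
Adding the recession cone to the right-hand side of an inclusion amounts to ignoring the linear functions that are unbounded below.

\begin{lemma}
\label{lemma_inclusion}
Let $A, M \subseteq \R^k$ be nonempty and convex, and let $M$ be compact. Then
\begin{align*}
A \subseteq M + (\cl A)_\infty \quad \Longleftrightarrow \quad h_M \leq h_A \text{ on } \dom h_A .
\end{align*}
\end{lemma}
\begin{proof}
Put $D = \dom h_A$. By~\eqref{eq_sep}, $\cl A$ is the solution set of the inequalities $\trans{u} z \geq h_A(u)$, $u \in D$, so $(\cl A)_\infty = D^+$. The set $F = M + D^+$ is convex, and it is closed because $M$ is compact. The function $h_F$ equals $h_M$ on $D^{++} = \cl D$ and $-\infty$ elsewhere. By~\eqref{eq_sep}, therefore, $A \subseteq F$ if and only if $h_M(u) \leq \trans{u} a$ for all $a \in A$ and $u \in \cl D$. Both sides are continuous in $u$, so $\cl D$ can be replaced by $D$. Now take the infimum over $a$.
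\end{proof}

\section{Convex Projections}
\label{sec_CP}
\subsection{Definitions}
We assume $S \neq \emptyset$, since otherwise all statements are trivial. For $\bar S \subseteq S$ let $\proj_y[\bar S]$ be the set of $y$-components of its points. The \textbf{upper image} of~\eqref{MO} and the direction in which its error is measured are
\begin{align*}
\cP = \cl \left( Q[Y] + \R^{m+1}_+ \right) \quad \text{and} \quad c = \one_{m+1} / \|\one_{m+1}\| .
\end{align*}

\begin{definition}[see~\cite{KR22, U18}]
\label{def_bounded}
Problem~\eqref{CP} is \textbf{bounded} if $Y$ is bounded, and \textbf{self-bounded} if $Y \neq \R^m$ and $Y \subseteq M + (\cl Y)_\infty$ for some polytope $M$. Problem~\eqref{MO} is \textbf{bounded} if $\cP \subseteq \{z\} + \R^{m+1}_+$ for some $z$, and \textbf{self-bounded} if $\cP \neq \R^{m+1}$ and $\cP \subseteq \{z\} + \cP_\infty$ for some $z$.
\end{definition}

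\begin{definition}[see~\cite{KR22, LRU14, U18}]
\label{def_sol}
Let $\bar S \subseteq S$ and $V = \conv \proj_y[\bar S]$. The set $\bar S$ is a \textbf{solution} of~\eqref{CP} if $Y \subseteq \cl V$, and of~\eqref{MO} if $\cP = \cl (Q[V] + \R^{m+1}_+)$. For $\epsilon > 0$, a nonempty finite $\bar S$ is a \textbf{finite $\epsilon$-solution} of~\eqref{CP}, respectively of~\eqref{MO}, if
\begin{align}
\label{CPe}\tag{CP$_\epsilon$}
Y &\subseteq V + B_\epsilon + (\cl Y)_\infty, \\
\label{MOe}\tag{MO$_\epsilon$}
\cP &\subseteq Q[V] - \epsilon \{c\} + \cP_\infty .
\end{align}
\end{definition}

For bounded problems the two recession cones are $\{0\}$ and $\R^{m+1}_+$, so the definition covers the bounded and the self-bounded case of~\cite{KR22}. Exact and approximate solutions of a multi-objective problem must also consist of minimizers. Here this is automatic: the coordinates of $Qy$ sum to zero, so $Qy' \leq Qy$ forces $Qy' = Qy$.

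\subsection{Weighted Sums of the Multi-Objective Problem}
For every nonempty $A \subseteq \R^m$ we have
\begin{align}
\label{eq_weighted}
h_{\cl (Q[A] + \R^{m+1}_+)}(w) =
\begin{cases} h_A(\trans{Q} w) & \text{if } w \geq 0, \\ -\infty & \text{otherwise.} \end{cases}
\end{align}
The multipliers of~\cite{KR22} are
\begin{align*}
\underline{\kappa} &= \|\one_m\|_* \, \|\one_{m+1}\| = m^{\frac{p-1}{p}} (m+1)^{\frac1p}, \\
\overline{\kappa} &= \frac{\|(m,1,\dots,1)\|}{\|\one_{m+1}\|} = \left( \frac{m^p + m - 1}{m+1} \right)^{\frac1p},
\end{align*}
where $(m,1,\dots,1) \in \R^m$. For $p = \infty$ both equal $m$. The next proposition yields the results on self-boundedness as well as those on approximate solutions.

\begin{proposition}
\label{prop_main}
For every nonempty compact convex set $V \subseteq \R^m$ and every $\epsilon > 0$,
\begin{align*}
(\mathrm{CP}_\epsilon) \Longrightarrow (\mathrm{MO}_{\underline{\kappa} \epsilon})
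\qquad \text{and} \qquad
(\mathrm{MO}_\epsilon) \Longrightarrow (\mathrm{CP}_{\overline{\kappa} \epsilon}).
\end{align*}
\end{proposition}

For the proof we compare the size of a weight $w$ with that of $\trans{Q}w$. The two inequalities below are dual to the norm estimates in the proofs of~\cite[Theorems~3.10 and~3.11]{KR22}.

\begin{lemma}
\label{lemma_weights}
\begin{enumerate}
\item Every $w \in \R^{m+1}_+$ satisfies $\|\trans{Q} w\|_* \leq \underline{\kappa} \, \trans{c} w$.
\item Every $u \in \R^m$ equals $\trans{Q} w$ for some $w \in \R^{m+1}_+$ with $\trans{c} w \leq \overline{\kappa} \, \|u\|_*$.
\end{enumerate}
\end{lemma}
\begin{proof}
\begin{enumerate}
\item The columns of $\trans{Q}$ are the unit vectors and $-\one_m$. The triangle inequality gives $\|\trans{Q} w\|_* \leq \|\one_m\|_* \sum_i w_i = \underline{\kappa} \, \trans{c} w$.

\item Take
\begin{align}
\label{eq_w}
w = (u,0) - \mu \one_{m+1}, \quad \text{where } \mu = \min \{u_1, \dots, u_m, 0\}.
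\end{align}
Then $w \geq 0$, and $\trans{Q} w = u$ by~\eqref{eq_QT}. If $u_j$ is a smallest coordinate of $u$, then $\mu \in \{0, u_j\}$. In either case
\begin{align*}
\sum_{i=1}^{m+1} w_i = \sum_{i=1}^m u_i - (m+1) \mu \leq m |u_j| + \sum_{i \neq j} |u_i| .
\end{align*}
By H\"older's inequality this is at most $\|(m,1,\dots,1)\| \, \|u\|_*$. Divide by $\|\one_{m+1}\|$. \qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_main}]
Consider the gap $g = h_V - h_Y$ on $D = \dom h_Y$. Apply Lemma~\ref{lemma_inclusion} to $A = Y$, $M = V + B_\epsilon$, and then to $A = \cP$, $M = Q[V] - \epsilon\{c\}$. In view of~\eqref{eq_weighted}, this gives
\begin{align}
\label{eq_gapCP}
(\mathrm{CP}_\epsilon) \; &\Longleftrightarrow \; g(u) \leq \epsilon \|u\|_* \text{ for all } u \in D, \\
\label{eq_gapMO}
(\mathrm{MO}_\epsilon) \; &\Longleftrightarrow \; g(u) \leq \epsilon \, \trans{c} w \text{ for all } u \in D, \, w \geq 0 \text{ with } \trans{Q} w = u .
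\end{align}
The first implication now follows from Lemma~\ref{lemma_weights}~(1), and the second from Lemma~\ref{lemma_weights}~(2).
\end{proof}

\subsubsection{Relation of Boundedness}

\begin{proposition}[{cf.~\cite[Proposition~3.6]{KR22}}]
\label{prop_bounded}
\begin{enumerate}
\item Problems~\eqref{CP} and~\eqref{MO} are either both bounded or both unbounded.
\item If $Y \neq \R^m$, self-boundedness of either problem implies that of the other.
\end{enumerate}
\end{proposition}
\begin{proof}
\begin{enumerate}
\item Boundedness of~\eqref{MO} means that, on $Y$, each coordinate is bounded below and the sum of the coordinates is bounded above. This holds exactly when $Y$ is bounded.

\item Take $V = \{0\}$. Every polytope lies in some $B_\epsilon$ and every $B_\epsilon$ lies in a polytope, so~\eqref{CP} is self-bounded if and only if~\eqref{CPe} holds for some $\epsilon$. Next, $\cP \neq \R^{m+1}$ because $\trans{c} z \geq 0$ on $\cP$. Every $z \in \R^{m+1}$ satisfies $z \geq -\epsilon c$ for large $\epsilon$, and $\cP_\infty + \R^{m+1}_+ = \cP_\infty$. So~\eqref{MO} is self-bounded if and only if~\eqref{MOe} holds for some $\epsilon$. Apply Proposition~\ref{prop_main}. \qedhere
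\end{enumerate}
\end{proof}

The restriction $Y \neq \R^m$ is not stated in~\cite[Proposition~3.6]{KR22}, but Definition~\ref{def_bounded} makes it necessary. For $Y = \R^m$ the upper image is a half-space, so~\eqref{MO} is self-bounded, while~\eqref{CP} is excluded by convention. The results on solutions are not affected.

\subsubsection{Relation of Solutions}

\begin{theorem}[{\cite[Theorem~3.9]{KR22}}]
\label{thm_exact}
Problems~\eqref{CP} and~\eqref{MO} have the same solutions.
\end{theorem}
\begin{proof}
The empty set solves neither problem. Let $\emptyset \neq \bar S \subseteq S$ and $V = \conv \proj_y[\bar S] \subseteq Y$. By~\eqref{eq_sep}, $\bar S$ solves~\eqref{CP} if and only if $h_V = h_Y$ on $\R^m$. By~\eqref{eq_sep} and~\eqref{eq_weighted}, it solves~\eqref{MO} if and only if $h_V = h_Y$ on $\trans{Q}[\R^{m+1}_+]$. This set is $\R^m$ by Lemma~\ref{lemma_weights}~(2).
\end{proof}

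We come to the main theorem.

\begin{theorem}[{\cite[Theorems~3.10 and~3.11]{KR22}}]
\label{thm_main}
Let $p \in [1,\infty]$ and $\epsilon > 0$, and let~\eqref{CP} or~\eqref{MO} be bounded or self-bounded.
\begin{enumerate}
\item Every finite $\epsilon$-solution of~\eqref{CP} is a finite $(\underline{\kappa} \epsilon)$-solution of~\eqref{MO}.
\item Every finite $\epsilon$-solution of~\eqref{MO} is a finite $(\overline{\kappa} \epsilon)$-solution of~\eqref{CP}.
\end{enumerate}
\end{theorem}
\begin{proof}
Given such a set $\bar S$, apply Proposition~\ref{prop_main} to the polytope $V = \conv \proj_y[\bar S]$.
\end{proof}

\subsection{Examples}
Two line segments show that neither multiplier can be decreased, for any $m$ and $p$. The second segment is taken from~\cite[Example~3.15]{KR22}.

\begin{example}
\label{ex_sharp}
For $b \in \R^m$ let $S = \{0\} \times \conv\{0, b\}$ and $\bar S = \{(0,0)\}$. Both problems are bounded. Condition~\eqref{CPe} says $\|b\| \leq \epsilon$, and~\eqref{MOe} says $Qb \geq -\epsilon c$.
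\begin{enumerate}
\item For $b = \one_m$ the smallest coordinate of $Qb$ is $-m$. The least tolerance is $m^{1/p}$ for~\eqref{CP} and $m \|\one_{m+1}\| = \underline{\kappa} \, m^{1/p}$ for~\eqref{MO}.
\item For $b = (m, -1, \dots, -1)$ the smallest coordinate of $Qb$ is $-1$. The least tolerance is $\|\one_{m+1}\|$ for~\eqref{MO} and $\|b\| = \overline{\kappa} \, \|\one_{m+1}\|$ for~\eqref{CP}.
\end{enumerate}
\end{example}

\section{Solutions in the Hausdorff Distance}
\label{sec_DLSW}
The proof of the main theorem is complete. We add that the same argument handles the solution concept of~\cite{DLSW21}. Let the problems be bounded, let $\bar S \subseteq S$ be nonempty and finite, and put $V = \conv \proj_y[\bar S]$. Call $\bar S$ a \textbf{Hausdorff $\epsilon$-solution} of~\eqref{MO} if the Hausdorff distance between $\cP$ and its closed subset $Q[V] + \R^{m+1}_+$ is at most $\epsilon$, that is, if
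\begin{align*}
\cP \subseteq Q[V] + B_\epsilon + \R^{m+1}_+ .
\end{align*}
By Lemma~\ref{lemma_inclusion} with $A = \cP$ and $M = Q[V] + B_\epsilon$, this is the condition on the right of~\eqref{eq_gapMO} with $\|w\|_*$ in place of $\trans{c} w$.

For this concept,~\cite[Propositions~5.3 and~5.4]{KR22} give the operator norm $\|Q\|$ as a multiplier in both directions. Since $|\sum_i y_i| \leq m^{1/q} \|y\|$, with equality at $y = \one_m$, we have $\|Q\| = (m^{p-1} + 1)^{1/p}$ for $p < \infty$ and $\|Q\| = m$ for $p = \infty$. The first multiplier below is thus strictly smaller than $\|Q\|$ for every $p < \infty$. The second is that of~\cite{KR22}, obtained without the auxiliary optimization problem of~\cite[Lemma~5.5]{KR22}.

\begin{proposition}
Let~\eqref{CP} be bounded.
\begin{enumerate}
\item Every finite $\epsilon$-solution of~\eqref{CP} is a Hausdorff $(m^{1/q} \epsilon)$-solution of~\eqref{MO}, and this multiplier is sharp.
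\item Every Hausdorff $\epsilon$-solution of~\eqref{MO} is a finite $(\|Q\| \epsilon)$-solution of~\eqref{CP}.
\end{enumerate}
\end{proposition}
\begin{proof}
By~\eqref{eq_gapCP} and the above, it suffices to compare $\|\trans{Q} w\|_*$ with $\|w\|_*$ in the manner of Lemma~\ref{lemma_weights}.
\begin{enumerate}
\item For $w \geq 0$, each of the $m$ coordinates of $\trans{Q} w$ has absolute value at most $\max_i w_i \leq \|w\|_*$. Hence $\|\trans{Q} w\|_* \leq m^{1/q} \|w\|_*$. The multiplier is attained in Example~\ref{ex_sharp}~(1), where $Qb$ has distance $m = m^{1/q} \|b\|$ from $\R^{m+1}_+$.

\item Given $u \in \R^m$, take $w$ from~\eqref{eq_w}. Let $v$ be a rearrangement of $(u,0)$ whose last coordinate is $\mu$. By~\eqref{eq_QT}, the coordinates of $w$ are, up to order, those of $\trans{Q} v$ and one zero. Hence $\|w\|_* = \|\trans{Q} v\|_* \leq \|Q\| \, \|v\|_* = \|Q\| \, \|u\|_*$. \qedhere
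\end{enumerate}
\end{proof}

\end{document}
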